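# The cost of approximating viability kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive simplex stars approximate a smooth hypersurface of $\mathbb R^d$ within $\delta$ using $O(\delta^{-(d-1)/2})$ simplices. They were proposed as a way of speeding up the computation of viability kernels. This paper studies how much speed-up is possible, for finite horizons and control-affine systems with inputs in a box.

For sufficiently smooth dynamics with a fixed number of inputs and any Lipschitz constraint function, a grid algorithm computes the least achievable constraint violation within $\delta$ in time $\delta^{-d-O(d/\log d)}$. The standard guarantee has an exponent of about $2d$. Under the Strong Exponential Time Hypothesis, no algorithm has an exponent below $d-2$, even for smooth data, one input and one initial state.

Two further obstructions are unconditional. For every $d\ge4$, some $C^\infty$ problem has a kernel bounded by a Lipschitz graph that requires $\delta^{-(d-2)}$ simplices, up to a power of a logarithm. Second order accuracy is therefore impossible in general. For $d\ge8$ and $\eta>0$, some problem with polynomial data requires $\delta^{-(d-7)+\eta}$ pieces of bounded degree.

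Corners are not the cause. Under a thickness condition, any intersection of uniformly smooth sets is approximated by a simplicial manifold with the optimal $O(\delta^{-(d-1)/2})$ membership tests and simplices, and points are classified in logarithmic time.

**Keywords:** viability kernel, simplex based approximation, classification, fine-grained complexity

## 1. Introduction.

Three questions are studied here:

- How does the time needed to approximate a viability kernel grow with the required accuracy?
- Can the boundary of a kernel be approximated at second order, as a smooth hypersurface can?
- Can second order accuracy and fast classification be obtained for an intersection of smooth sets known only through an oracle?

The viability kernel is the set of states from which a controlled system can be kept inside a constraint set [2]. Saint-Pierre's algorithm [3] rounds the state to a grid of step $\epsilon$ after each time step $\tau$, which gives an error of order $\tau+\epsilon/\tau\ge\sqrt\epsilon$. The error bound for monotone level set schemes with state constraints is also of order $\sqrt\epsilon$ [4]. Guaranteeing accuracy $\delta$ in this way takes $\delta^{-2d}$ grid points.

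Deffuant [1] introduced recursive simplex stars (resistars) in order to halve such exponents. With $O(n^{d-1})$ simplices, they approximate a hypersurface of positive reach within $O(n^{-2})$, whereas the nearest vertex rule gives $O(n^{-1})$. He observed that kernels often have corners, and asked for an extension to intersections of smooth sets with the same accuracy and an efficient classification algorithm.

For convex bodies, the second order rate goes back to Dudley [5]. Arya, da Fonseca and Mount [6] attained it with logarithmic classification time, using Macbeath regions. The total number of faces is treated in [7], and envelopes of smooth functions in [8].

Several lines of work bear on the first two questions. High order time steps based on iterated integrals are known for control systems [9, 10], but they control the state only at the ends of a step, while a viability constraint applies throughout it. Reachable sets need not be subanalytic [11], and optimal syntheses can be fractal [12]. Canny and Reif [13] encoded discrete choices in trajectories to prove NP-hardness in motion planning. The lower bounds of [14, 15] count evaluations of the data or samples. Evaluation counts cannot settle the first question for smooth problems, because $O(\delta^{-d/q})$ evaluations determine $C^q$ data within $\delta$.

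This paper establishes the following results. The first three concern finite horizons and control-affine systems with inputs in a box.

- With a fixed number of inputs and sufficiently smooth dynamics, the exponent $2d$ can be reduced to $d+O(d/\log d)$. No assumption is made on the kernel, and accuracy is measured on the constraint violation (theorem 1).
- Second order approximation fails for some smooth problem in every dimension $d\ge4$ (theorem 2), and for some polynomial problem when $d\ge14$ (theorem 3).
- Under the Strong Exponential Time Hypothesis (SETH), every algorithm has exponent at least $d-2$ (theorem 4). With the first result, the optimal exponent is then $(1+o(1))d$ for a fixed number of inputs.
- The question of [1] has a positive answer with optimal numbers of oracle calls and simplices (theorem 5). The Hausdorff bound uses a thickness condition which all transversal intersections satisfy.

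Section 2 presents the algorithm, section 3 builds the kernels that resist approximation, and section 4 proves the bound on computing time. Section 5 treats intersections and can be read independently. Section 6 discusses the limits of these results.

Throughout, $c$ and $C$ denote positive constants that do not depend on $\delta$, and $d_H$ is the Hausdorff distance.

## 2. A grid algorithm with almost first order accuracy.

### 2.1. Definitions and statement.

Consider the system in $\mathbb R^d$
$$\dot{\mathbf x}=f_0(\mathbf x)+\sum_{i=1}^m u_i(t)f_i(\mathbf x),\qquad u(t)\in[-1,1]^m,$$
with measurable controls, a constraint set $K=\{g\le0\}$ and a horizon $T$. Let $\mathbf x_u$ be the trajectory starting at $\mathbf x$, and put
$$v(\mathbf x)=\min_u\ \max_{0\le t\le T}g(\mathbf x_u(t)).$$
The minimum exists because the set of trajectories is compact. The viability kernel is $V=\{v\le0\}$, as in [4].

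If $|\tilde v-v|\le\delta$, the set $\{\tilde v\le-\delta\}$ contains only viable states. It also contains every state that is viable for the tightened constraint $g\le-2\delta$.

Initial states lie in a fixed box $X$. Only the data on a bounded set containing the trajectories matter, so unbounded formulas below may be cut off outside such a set.

Time is counted in operations on words of $O(\log(1/\delta))$ bits. Evaluating the data or one of their derivatives to word precision counts as one operation.

**Theorem 1.** *Let $q\ge1$. Suppose that the $f_i$ are $C^q$ and bounded by $L$ together with their derivatives up to order $q$, and that $g$ is $L$-Lipschitz and bounded by $L$. Algorithm 1 computes a table on a regular grid such that the value at the nearest vertex is within $\delta$ of $v$ everywhere in $X$. Its running time is $O(\delta^{-\kappa})$, with*
$$\kappa=d+\frac{d+1}{q}+D_q,\qquad D_q=\sum_{l=1}^q l\,(m+1)^l.$$
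*The implied constant depends on $d,m,q,L,T,X$.*

For $d\ge(m+1)^2$, take $q=\lfloor\log d/(2\log(m+1))\rfloor$. Then $D_q\le2q\sqrt d$, and
$$\kappa=d+O\!\left(\frac{d\log(m+1)}{\log d}\right).\tag{1}$$

The algorithm checks the constraint at short intervals but rounds to the grid only rarely. Between two roundings it follows all bang-bang controls at once, on a graph whose size does not depend on $d$.

### 2.2. The graph of iterated integrals.

Set $u_0=1$. For a word $I=(i_1,\dots,i_l)$ over $\{0,\dots,m\}$, of length $|I|=l$, define
$$S_I(t)=\int_{0<t_1<\dots<t_l<t}u_{i_1}(t_1)\cdots u_{i_l}(t_l)\,dt_1\cdots dt_l .$$

**Definition 1.** Consider the controls on $[0,M]$ that are constant on each unit interval, with values in $\{-1,1\}^m$. The nodes of the graph $\mathcal G_M$ are the distinct vectors $(S_I(j))_{1\le|I|\le q}$ produced by these controls at times $j=0,\dots,M$. An edge joins two consecutive vectors of the same control.

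The coordinate $S_{(0)}=j$ gives the level of a node. Since $\dot S_{(I,i)}=S_Iu_i$, with $S_\emptyset=1$, the next node depends only on the current node and the next input. Each node below level $M$ therefore has $2^m$ successors, and the paths from the root to level $M$ correspond exactly to the controls.

**Proposition 1.** *The graph $\mathcal G_M$ has $O(M^{D_q})$ nodes and can be built in time $O(M^{D_q})$.*

**Proof.** Split the domain of $S_I(j)$ according to the numbers $l_1,\dots,l_j$ of variables in each unit interval. Each part contributes $\pm1/(l_1!\cdots l_j!)$. Thus $l!\,S_I(j)$ is a signed sum of multinomial coefficients, hence an integer of absolute value at most $j^l$. There are at most $\prod_I(2M^{|I|}+1)$ nodes. A breadth-first search, using these integers as addresses, builds the graph. $\square$

This count is an instance of the polynomial growth of nilpotent groups [16]. Lattices reached by quantised inputs appear in [17].

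Fix an integer $n$ and put
$$\tau=T/n,\qquad M=n^q,\qquad \epsilon=\tau/M.$$
A control on $[0,\tau]$ is *discrete* if it is a control of definition 1 with time scaled by $\epsilon$. Write $\mathcal L_i\varphi=D\varphi\cdot f_i$ and $f_I=\mathcal L_{i_1}\cdots\mathcal L_{i_l}\,\mathrm{id}$. For a node $S$, put
$$\Phi(\mathbf x,S)=\mathbf x+\sum_{1\le|I|\le q}\epsilon^{|I|}S_I\,f_I(\mathbf x).$$

**Proposition 2.**

*(a) For every control $u$, some discrete control $\bar u$ satisfies $|\mathbf x_u-\mathbf x_{\bar u}|\le C\epsilon$ on $[0,\tau]$.*

*(b) If a discrete control $\bar u$ has path $S^0,\dots,S^M$, then $|\mathbf x_{\bar u}(j\epsilon)-\Phi(\mathbf x,S^j)|\le C\epsilon$ for all $j$.*

**Proof.** (a) We use the standard sum-up rounding. Let $R_i(t)=\int_0^t(u_i-\bar u_i)$. On each interval of length $\epsilon$, take $\bar u_i=1$ if $R_i\ge0$ at its start, and $\bar u_i=-1$ otherwise. By induction $|R_i|\le2\epsilon$. Integration by parts gives $\int_0^t(u_i-\bar u_i)f_i(\mathbf x_{\bar u})=O(\epsilon)$, and Gronwall's lemma concludes.

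(b) Starting from $\varphi=\mathrm{id}$, iterate the identity
$$\varphi(\mathbf x_{\bar u}(t))=\varphi(\mathbf x)+\sum_{i=0}^m\int_0^t\bar u_i\,(\mathcal L_i\varphi)(\mathbf x_{\bar u}).$$
This is the Chen–Fliess expansion [18]. The terms of order at most $q$ give $\Phi$. The remainder consists of $(q+1)$-fold integrals of bounded functions, so it is $O(\tau^{q+1})=O(\epsilon)$. $\square$

### 2.3. Algorithm and accuracy.

Let $[\mathbf x]$ be a vertex of $\epsilon\mathbb Z^d$ nearest to $\mathbf x$. Since $|[\Phi(\mathbf x,S)]-\mathbf x|\le C\tau$, the table $\tilde v_j$ below is needed only within distance $C(n-j+1)\tau$ of $X$. This is a bounded region.

> **Algorithm 1.** Set $\tilde v_0=g$ at the vertices. For $j=0,\dots,n-1$ and each vertex $\mathbf x$ where $\tilde v_{j+1}$ is needed:
>
> 1. At each node $S$ of level $M$, set $\phi(S)=\max\{g(\Phi(\mathbf x,S)),\ \tilde v_j([\Phi(\mathbf x,S)])\}$.
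> 2. At the other nodes, by decreasing level, set $\phi(S)=\max\{g(\Phi(\mathbf x,S)),\ \min_{S\to S'}\phi(S')\}$.
> 3. Set $\tilde v_{j+1}(\mathbf x)$ to the value of $\phi$ at the root.
>
> Return $\tilde v_n$.

**Proof of theorem 1.** Let $v_j$ be the function $v$ for the horizon $j\tau$. By Gronwall's lemma, the $v_j$ have a common Lipschitz constant. They satisfy
$$v_{j+1}(\mathbf x)=\min_u\max\Big\{\max_{t\le\tau}g(\mathbf x_u(t)),\ v_j(\mathbf x_u(\tau))\Big\}.$$
Each of the following changes alters the right-hand side by $O(\epsilon)$:

- restricting to discrete controls, by proposition 2(a);
- checking $g$ only at multiples of $\epsilon$;
- replacing the states by $\Phi$, by proposition 2(b);
- rounding the argument of $v_j$ to the grid.

The result is the minimum over paths that algorithm 1 computes, with $v_j$ in place of $\tilde v_j$. Hence the largest error grows by $O(\epsilon)$ per step, including arithmetic rounding. The final error is $O(n\epsilon)=O(n^{-q})$, also between vertices.

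Take $n=\lceil C\delta^{-1/q}\rceil$. There are $n$ steps, $O(n^{(q+1)d})$ vertices and $O(n^{qD_q})$ nodes, which gives the stated exponent. $\square$

## 3. Kernels that cannot be approximated at second order.

### 3.1. Statements.

The examples of this section are well conditioned in the following sense.

**Definition 2.** A problem is *regular* in the box $X$ if, near $X$, one has $v=F-z$, where $z$ is the last coordinate and $F$ is a Lipschitz function of the other coordinates whose graph over the base of $X$ lies in $X$.

For a regular problem, $\partial V\cap X$ is this graph, and tightening or relaxing the constraint only translates it. Interpolation on a grid approximates it within $\delta$ with $O(\delta^{-(d-1)})$ simplices.

A *patch* is a set defined by a bounded number of polynomial equations and inequalities of bounded degree. The bounds are arbitrary but fixed. Simplices, faces of boxes and pieces of spline surfaces are patches.

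**Theorem 2.** *Let $d\ge4$. There is a regular problem with one input, $C^\infty$ dynamics, horizon $3$, and $K$ the epigraph of a $C^\infty$ function, with the following property. If $\delta$ is small and a union $\Sigma$ of $N$ simplices satisfies $d_H(\Sigma,\partial V\cap X)\le\delta$, then*
$$N\ge c\,\delta^{-(d-2)}\big(\log(1/\delta)\big)^{-2(d-3)}.$$
*For unions of patches, the same bound holds with $\delta^{-(d-3)}$ in place of $\delta^{-(d-2)}$.*

With $O(n^{d-1})$ simplices, placed in any way, the error is thus at least $n^{-1-1/(d-2)-o(1)}$.

The data of theorem 2 are not analytic. The next theorem shows that this is not essential.

**Theorem 3.** *Let $d\ge8$ and $\eta>0$. There is a regular problem with three inputs, polynomial dynamics, horizon $1$, and $K$ a finite intersection of epigraphs of polynomials, with the following property. For small $\delta$, every union of patches within Hausdorff distance $\delta$ of $\partial V\cap X$ has at least $c\,\delta^{-(d-7)+\eta}$ patches.*

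In both examples, the constraint forces infinitely many binary choices in finite time. The sums of the resulting displacements form a Cantor set.

### 3.2. Lemmas.

**Lemma 1.** *Write the state of a regular problem as $(\mathbf y,x,z)$, with $x\in\mathbb R^k$. Let $\mathcal C$ be compact, with $\{\mathbf y_0\}\times\mathcal C$ in the base of $X$. Suppose that $F(\mathbf y_0,\cdot)$ vanishes on $\mathcal C$ and that $F(\mathbf y_0,x)\ge c\,\mathrm{dist}(x,\mathcal C)$ in this base.*

*If $\mathcal C$ splits into $N_0$ non-empty clusters at mutual distances greater than $C\delta$, with $C$ large enough, then every union $\Sigma$ of patches with $d_H(\Sigma,\partial V\cap X)\le\delta$ has at least $c'N_0$ patches.*

**Proof.** Let $\Sigma'=\Sigma\cap\{|\mathbf y-\mathbf y_0|_\infty\le\delta,\ z\le\delta\}$. For each $x\in\mathcal C$, this set contains a point within $\delta$ of $(\mathbf y_0,x,0)$.

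Conversely, each point of $\Sigma'$ is within $\delta$ of a point $(\mathbf y',x',z')$ of the graph. There $F(\mathbf y_0,x')=O(\delta)$, so $x'$ is within $O(\delta)$ of $\mathcal C$.

Hence $\Sigma'$ has at least $N_0$ connected components. Each patch contributes a bounded number of them, by the standard bound for semialgebraic sets [19]. $\square$

Let $\chi$ be the smooth step function equal to $e^{-1/t}/(e^{-1/t}+e^{-1/(1-t)})$ on $(0,1)$, to $0$ on the left and to $1$ on the right. Put
$$\alpha(t)=2\chi'(2t),\qquad \beta(t)=\chi(6t-3)-2\chi(6t-4)+\chi(6t-5).$$
Then $\alpha\ge0$ is supported in $[0,\frac12]$ and has integral $1$. The function $\beta$ is supported in $[\frac12,1]$ and has range $[-1,1]$.

**Definition 3.** A *schedule* is a finite or infinite sequence of stages $j=0,1,\dots$, given by:

- consecutive intervals $[s_j,s_j+\ell_j]\subset[0,1]$;
- steps $a_j\in(0,1]$ with $a_{j-1}/a_j\in\{1,2\}$;
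- non-increasing weights $w_j>0$;
- vectors $b_j\in\mathbb R^k$, with $b_0=0$ and $\Lambda:=1+2\sum_j|b_j|_\infty/w_j<\infty$.

Put $\theta_j(s)=(s-s_j)/\ell_j$ and
$$a(s)=\sum_j\frac{a_j}{\ell_j}\alpha(\theta_j(s)),\qquad b(s)=\sum_j\frac{b_j}{\ell_j}\alpha(\theta_j(s)).$$
The associated problem has state $(s,y,x)\in\mathbb R^{k+2}$, input $\nu=(1+u)/2\in[0,1]$, horizon $3$, dynamics
$$\dot s=1,\qquad\dot y=a(s)\nu,\qquad\dot x=b(s)\nu,$$
and constraint function
$$G(s,y,x)=\sum_jw_j\,\beta(\theta_j(s))\sin\frac{\pi y}{a_j}+\sum_{i=1}^k\beta\big(k(s-1)-i+1\big)\,x_i .$$
Its function $v$ is denoted $W$.

**Lemma 2.** *Let $\mathcal C=\{-\sum_{j\ge1}\varepsilon_jb_j:\varepsilon_j\in\{0,1\}\}$. For $-1\le s\le0$ and $-a_0\le y\le0$,*
$$\Lambda^{-1}\,\mathrm{dist}_\infty(x,\mathcal C)\le W(s,y,x)\le\mathrm{dist}_\infty(x,\mathcal C).$$

**Proof.** During the first half of stage $j$, the pair $(y,x)$ moves by $\nu_j(a_j,b_j)$. Here $\nu_j$ is a weighted mean of the input and can be any number in $[0,1]$.

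During the second half, $y$ keeps a value $y_j$ while $\beta$ runs through $[-1,1]$. For $1\le s\le2$, the vector $x$ is constant and its coordinates are tested in the same way. The maximum of $G$ along the trajectory is therefore
$$\zeta=\max\Big\{\sup_jw_j\Big|\sin\frac{\pi y_j}{a_j}\Big|,\ \Big|x+\sum_j\nu_jb_j\Big|_\infty\Big\}.$$

Choose $\nu_0=-y/a_0$ and $\nu_j=\varepsilon_j$ for $j\ge1$. Then $y_j\in a_j\mathbb Z$ for all $j$, which gives the upper bound.

For an arbitrary control, the inequality $|\sin\pi t|\ge2\,\mathrm{dist}(t,\mathbb Z)$ shows that $y_j/a_j$ is within $\zeta/(2w_j)$ of an integer. For $j\ge1$,
$$\nu_j=\frac{y_j}{a_j}-\frac{a_{j-1}}{a_j}\cdot\frac{y_{j-1}}{a_{j-1}},$$
so $\nu_j$ is within $2\zeta/w_j$ of some $\varepsilon_j\in\{0,1\}$. It follows that $|x+\sum\varepsilon_jb_j|_\infty\le\Lambda\zeta$. $\square$

### 3.3. The smooth example.

**Proof of theorem 2.** Let $k=d-3$, let $e_1,\dots,e_k$ be the standard basis, and take
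$$\ell_j=\frac1{(j+1)(j+2)},\qquad a_j=2^{-\lceil\sqrt j\rceil},\qquad w_j=2^{-j^{2/3}},\qquad b_{k(l-1)+i}=\frac{2^{-l}}l\,e_i$$
for $l\ge1$ and $1\le i\le k$. Then $\Lambda$ is finite. Any given derivative of the $j$-th term of $a$, $b$ or $G$ tends to zero uniformly, faster than every power of $1/j$. These three functions are therefore $C^\infty$.

Add a coordinate $z$ with $\dot z=-2s-2y\,a(s)\nu$, so that
$$H=z+s^2+y^2$$
is constant along trajectories. Take $g=G-H$ and $X=[-1,0]^{d-1}\times[-2,1]$. Then $v=W-H$, and $W$ is locally Lipschitz by Gronwall's lemma. The problem is regular, with $F=W-s^2-y^2$.

Two sums $\sum_l\varepsilon_l2^{-l}/l$ whose digits first differ at rank $l$ are at least $2^{-l}/(l(l+1))$ apart. Fixing $J$ digits in each coordinate thus splits $\mathcal C$ into $2^{kJ}$ clusters, at mutual distances at least $2^{-J}/(J(J+1))$. For any constant $C$, the largest $J$ for which this exceeds $C\delta$ gives
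$$N_0\ge c\,\big(\delta\log^2(1/\delta)\big)^{-k}$$
clusters. Lemmas 1 and 2, with $\mathbf y_0=(0,0)$, give the bound for patches.

Suppose now that $\Sigma$ is a union of simplices. Consider the test points $(s,y,x,-s^2-y^2)\in\partial V$, where $x$ runs over one point of each cluster and $(s,y)$ runs over a grid of step $C'\sqrt\delta$ in $[-1,0]^2$. There are at least $cN_0/\delta$ test points. Select a point of $\Sigma$ within $\delta$ of each.

By lemma 2, there is a constant $C_1\ge1$ such that $H\le C_1\delta$ at the selected points and
$$H\ge\Lambda^{-1}\mathrm{dist}_\infty(x,\mathcal C)-C_1\delta\quad\text{on }\Sigma.\tag{2}$$

Suppose that two selected points lie in one simplex, and let $\Delta$ be the distance between their $(s,y)$ parts. At the point of parameter $\lambda\in[0,1]$ on the segment joining them,
$$H\le C_1\delta-\lambda(1-\lambda)\Delta^2.$$
By (2), $\Delta^2\le8C_1\delta$, and the $x$ part of the whole segment stays within $2\Lambda C_1\delta$ of $\mathcal C$. If $C$ and $C'$ are large enough, the two test points have the same $(s,y)$ and the same cluster, so they coincide. Hence $N\ge cN_0/\delta$. $\square$

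### 3.4. The polynomial example.

Polynomial data cannot contain an infinite schedule. The constraint will generate one, by forcing two coordinates to spiral into the origin in finite time.

**Proof of theorem 3.** Let $k=d-7$. The state is $(s,\xi,\omega,y,x,z)$, with $\xi,\omega\in\mathbb C$ and $x\in\mathbb R^k$. For a parameter $\vartheta>0$, put
$$\mu=2-\mathrm i\vartheta,\qquad p(\xi)=\operatorname{Im}(\xi^k),\qquad b(\xi)=\big((\operatorname{Re}\xi)^{k-1-l}(\operatorname{Im}\xi)^l\big)_{0\le l<k}.$$
With a large constant $R$, the dynamics are
$$\dot s=-1,\quad\dot\xi=-\omega,\quad\dot\omega=R(u_1+\mathrm iu_2),\quad\dot y=Ru_3,\quad\dot x=b(\xi)\,p(\xi)\,y,\quad\dot z=0.$$
Take $g=G-z$, where now $G$ is the maximum of the polynomials
$$\pm\operatorname{Re}(s\omega-\mu\xi),\qquad\pm\operatorname{Im}(s\omega-\mu\xi),\qquad\pm\big(y^2-p(\xi)^2\big),\qquad\pm x_l-s.$$
The system is triangular, so trajectories from a bounded set stay bounded up to time $1$. Hence $v=F-z$, with $F\ge0$ locally Lipschitz. We study $F$ at $\mathbf y_0=(s,\xi,\omega,y)=(1,1,\mu,0)$, and parametrise trajectories by $s$, which decreases from $1$ to $0$.

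*The Cantor set.* Let $\xi_*=s^\mu=s^2e^{\mathrm i\phi}$, where $\phi=\vartheta\log(1/s)$. Put $p_*=p(\xi_*)=s^{2k}\sin k\phi$ and $b_*=b(\xi_*)$. Stage $j\ge0$ is the interval where $j\pi/k\le\phi\le(j+1)\pi/k$. Define
$$c_j=\int_{\text{stage }j}b_*\,p_*^2\,ds,\qquad\mathcal C=\Big\{\sum_j\varepsilon_jc_j:\varepsilon_j=\pm1\Big\}.$$
Homogeneity gives $c_{j+k}=(-1)^{k-1}\lambda c_j$, with $\lambda=e^{-(6k-1)\pi/\vartheta}$. Choose $\vartheta$ so that $\lambda<\frac12$.

The vectors $c_0,\dots,c_{k-1}$ are independent. Indeed, suppose that $e$ is orthogonal to all of them. Then $\langle e,b_*\rangle$ vanishes in the interior of each of the first $k$ stages. The form $\langle e,b(\xi)\rangle$, of degree $k-1$, thus vanishes on $k$ distinct lines, and $e=0$.

In this basis, $\mathcal C$ is the product of $k$ copies of $\{\sum_l\pm\lambda^l\}$. For every $J$, it splits into $2^{kJ}$ clusters at mutual distances at least $c\lambda^J$.

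*The function $F(\mathbf y_0,\cdot)$ vanishes on $\mathcal C$.* Let $x=-\sum\varepsilon_jc_j$. Follow $\xi=\xi_*$, $\omega=\mu s^{\mu-1}$, and $y=\varepsilon_jp_*$ on stage $j$. Both $\omega$ and $y$ are Lipschitz, the latter because $p_*$ vanishes between stages. This trajectory is therefore admissible for large $R$. It ends at $x=0$ and has $|\dot x|_\infty\le1$, so $|x|_\infty\le s$. Thus $G=0$ along it.

*Lower bound on $F(\mathbf y_0,\cdot)$.* Suppose that $G\le\zeta\le1$ along a trajectory from $(\mathbf y_0,x)$. Then $s\,d\xi/ds-\mu\xi=r(s)$ with $|r|\le2\zeta$, and
$$|\xi-\xi_*|=\Big|s^\mu\int_s^1r(\sigma)\,\sigma^{-\mu-1}d\sigma\Big|\le\zeta.$$
It follows that $|y^2-p_*^2|\le\zeta'$, with $\zeta'=C\zeta$, and that $\dot x=b_*p_*y+O(\zeta)$.

On each stage, $p_*^2$ is a log-concave function of $\phi$, so $\{p_*^2>\zeta'\}$ is an interval, possibly empty. On this interval $y$ does not vanish, and $p_*y$ has a constant sign $\varepsilon_j$. There,
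$$|p_*y-\varepsilon_jp_*^2|=|p_*|\,\big||y|-|p_*|\big|\le|y^2-p_*^2|\le\zeta'.$$
On the rest of the stage, $p_*y$ and $p_*^2$ are both $O(\zeta)$. The final value of $x$ is therefore $x+\sum\varepsilon_jc_j+O(\zeta)$, and its coordinates are at most $\zeta$ in absolute value. Hence $\mathrm{dist}(x,\mathcal C)\le C\zeta$.

Lemma 1 now applies in a sufficiently large box $X$. It gives at least $c\,\delta^{-k\log2/\log(1/\lambda)}$ patches. Take $\lambda$ close enough to $\frac12$. $\square$

## 4. Lower bound on the computing time.

Section 3 leaves open the possibility of a fast method that represents the kernel in some other way. The next theorem applies to every representation.

The Subset Sum problem asks whether some subfamily of $N$ positive integers $n_1,\dots,n_N\le t$ sums to $t$. SETH asserts that for every $\eta>0$, there is a clause width for which satisfiability on $n$ variables cannot be decided in time $O(2^{(1-\eta)n})$. Abboud, Bringmann, Hermelin and Shabtay [20] proved that, under SETH, for every $\eta>0$ there is $\eta'>0$ such that Subset Sum cannot be solved in time $O(t^{1-\eta}2^{\eta'N})$.

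**Theorem 4.** *Let $d\ge3$ and $q\ge1$. There is a constant $L$ with the following property. Consider the problems with one input and horizon $3$ whose data $f_0,f_1,g$ are $C^\infty$ and bounded by $L$ together with their derivatives up to order $q$.*

*Suppose that an algorithm computes $v$ within $\delta$, at one given point of $[-1,0]^d$, for all these problems in time $O(\delta^{-(d-2)+\eta})$, where $0<\eta<1$. Then Subset Sum can be solved in time $\mathrm{poly}(N,\log t)\,t^{1-\eta/(d-2)}$, and SETH is false.*

**Proof.** Put $k=d-2$ and $B=\lfloor t^{1/k}\rfloor+1$. Let $\hat n_j\in\{0,\dots,B-1\}^k$ be the vector of digits of $n_j$ in base $B$. A subfamily sums to $t$ exactly when its digit vectors sum to an element of
$$Z=\Big\{h\in\{0,\dots,NB-1\}^k:\ \sum_ih_iB^{i-1}=t\Big\}.$$
Each $h_i$ is determined modulo $B$ by the preceding coordinates. So $Z$ has at most $N^k$ elements, which can be listed in polynomial time.

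Take the schedule with stages $0,\dots,N$ given by
$$\ell_j=\frac1{N+1},\qquad a_j=a_0=(N+1)^{-q-1},\qquad w_j=a_0^q,\qquad b_j=\gamma\hat n_j\ \ (j\ge1),$$
where $\gamma=a_0^q/(2NB)$. Then $\Lambda\le2$ and $|b_j|_\infty\le a_0$.

Each derivative in $s$ costs a factor $O(N+1)$, and each derivative in $y$ a factor $O(1/a_0)$. After a fixed cut-off, the data and their derivatives up to order $q$ are therefore bounded by a constant $L(d,q)$. They can be evaluated to word precision in time $\mathrm{poly}(N,\log t)$.

For $h\in Z$, lemma 2 gives $W(0,0,-\gamma h)=0$ if $h$ is the sum of a subfamily of the $\hat n_j$. Otherwise it gives $W(0,0,-\gamma h)\ge\gamma/2$. One run of the algorithm with $\delta=\gamma/5$ distinguishes these cases.

Since $1/\delta\le\mathrm{poly}(N)\,t^{1/k}$, running the algorithm for all $h\in Z$ takes the stated time. $\square$

Adding a constant coordinate $z$ and the constraint $z\ge G$ makes these problems regular. The reduction then asks for the class of the point with $z=\gamma/4$. Thus, under SETH and for $d\ge4$, classifying one point at distance at least $\delta$ from the boundary of the kernel of a regular problem has exponent at least $d-3$.

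**Corollary 1.** *Fix $m\ge1$ and let $d\ge3$. Let $\kappa^*(d)$ be the infimum of the exponents $\kappa$ with the following property: for some $q$ and all $L,T,X$, the function $v$ can be computed within $\delta$ in time $O(\delta^{-\kappa})$ for all problems with $m$ inputs and data of $C^q$ norm at most $L$. Under SETH,*
$$d-2\le\kappa^*(d)\le d+O(d/\log d).$$

**Proof.** Combine theorem 4 with equation (1). $\square$

## 5. Second order approximation of intersections of smooth sets.

### 5.1. Definitions and statement.

Fix $0<\rho\le r\le1$. A set $A\subset[0,1]^d$ is *$r$-convex* if its complement is a union of open balls of radius $r$. Closed convex sets, and closed sets bounded by a hypersurface of reach at least $r$, have complements of this form. So does any intersection of such sets, finite or infinite. The set $A$ is known only through a membership oracle.

The *depth* $h(x)$ is the distance from $x$ to the complement of $A$. Let $A_\delta$ be the union of the components of $\{h>\delta\}$ that contain a point of depth at least $\rho$. Some restriction of this kind is necessary, since finding an isolated ball of radius $2\delta$ takes $c\,\delta^{-d}$ oracle calls.

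**Theorem 5.** *Let $d\ge2$, let $A\subset[0,1]^d$ be $r$-convex, and let $0<\delta<\rho/3$. With $O(\delta^{-(d-1)/2})$ oracle calls, algorithm 2 returns a polyhedron $P$ such that:*

1. *$A_\delta\subset P\subset\operatorname{int}A$;*
2. *$\partial P$ is a closed piecewise linear manifold and a union of $O(\delta^{-(d-1)/2})$ simplices;*
3. *membership in $P$ can be decided with $O(\log(1/\delta))$ arithmetic operations from $O(\delta^{-(d-1)/2})$ stored real numbers;*
4. *if every point of $A$ is within $\sqrt{\rho r}$ of a point of depth at least $\rho$, then $d_H(\partial P,\partial A)=O(\delta)$.*

*The constants depend only on $d$, $r$ and $\rho$.*

Items 1 to 3 allow tangencies and cusps. The thickness condition of item 4 holds, for some $\rho$, whenever $A$ satisfies a uniform interior cone condition, as transversal intersections do. Indeed, for small $s$, each point is then within $s$ of a point of depth at least $cs$. It suffices to take $s\le cr$ and $\rho=cs$. With $\delta=n^{-2}$, theorem 5 answers the question of [1].

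Both counts are optimal. A ball has $c\,\delta^{-(d-1)/2}$ disjoint caps of height $2\delta$. Each cap must be queried, because it could have been cut off. Moreover, a simplex lying within $\delta$ of a sphere has diameter $O(\sqrt\delta)$.

### 5.2. Lemmas.

Let $O_A$ be the set of centres of the open balls of radius $r$ that miss $A$. For $o\in O_A$, put $\pi_o(x)=|x-o|^2-r^2$, and let $\pi=\min_o\pi_o$. On $A$ we have $\pi=h(2r+h)$. Where $\pi(x)>0$, define the norm
$$\|e\|_x=\sup_{o\in O_A}\max\left\{\frac{2|\langle x-o,e\rangle|}{\pi_o(x)},\ \frac{|e|}{\sqrt{\pi_o(x)}}\right\}.$$
Its unit ball $B_x$ plays the role of a Macbeath region. For a constant $\Gamma\ge1$,
$$|e|/\sqrt{\pi(x)}\le\|e\|_x\le\Gamma|e|/\pi(x).\tag{3}$$

**Lemma 3.** *If $\|y-x\|_x\le\frac12$, then $\frac12\pi(x)\le\pi(y)\le\frac74\pi(x)$, and the norms at $x$ and $y$ are within a factor $4$ of each other.*

**Proof.** We have
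$$\pi_o(y)=\pi_o(x)+2\langle x-o,y-x\rangle+|y-x|^2,\tag{4}$$
so $\frac12\le\pi_o(y)/\pi_o(x)\le\frac74$. The numerators $2|\langle y-o,e\rangle|$ and $2|\langle x-o,e\rangle|$ differ by at most $2|y-x||e|\le\sqrt{\pi_o(x)}\,|e|$. Substituting these bounds in the definition of the norms gives both comparisons. $\square$

For $\lambda\le\frac12$, call a set *$\lambda$-packed* if the bodies $x+\lambda B_x$ around its points are disjoint. Lemma 3 has two consequences:

- if $x+\lambda B_x$ meets $y+\lambda B_y$, then $\|y-x\|_x\le17\lambda$;
- by comparison of volumes, a body $x+\frac12B_x$ meets $O_\lambda(1)$ of the bodies $y+\frac12B_y$ centred on a $\lambda$-packed set.

The next lemma balances primal and polar volumes, an idea used for convex bodies in [7]. We write $|\cdot|$ for the volume of a set. We use two consequences of John's theorem: $c\le|B||B^\circ|\le C$ for a symmetric convex body $B$ with polar $B^\circ$, and $|Q-Q|\le C|Q|$ for any convex body $Q$.

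**Lemma 4.** *A $\lambda$-packed subset of $\{\pi\ge t\}$ has $O_\lambda(t^{-(d-1)/2})$ points.*

**Proof.** By lemma 3, each of the disjoint bodies lies in $\{\pi\ge t/2\}$ and has measure at least $(\lambda/4)^d$ for $dx/|B_x|$. After summation over dyadic layers, it suffices to prove
$$\int_Y\frac{dx}{|B_x|}\le Ct^{-(d-1)/2},\qquad Y=\{t\le\pi\le2t\}.\tag{5}$$

We first show that $|Y|\le Ct$. The centres nearest to points of $A$ form a bounded set. Cover it by $O(1)$ closed balls of radius $r/2$, and let $O'$ be the part of $O_A$ in one of them. Along a ray from the centre of this ball, $\mathrm{dist}(\cdot,O')$ grows at rate at least $\frac12$ once it has reached $r$. Thus $\{r\le\mathrm{dist}(\cdot,O')\le r+t/r\}$ has volume $O(t)$, and these sets cover $Y$.

For $x\in Y$, let $Q_x$ be the closed convex hull of the vectors $2(o-x)/\pi_o(x)$ and of the ball of radius $\pi(x)^{-1/2}$ about $0$. Then $B_x\supset(Q_x-Q_x)^\circ$, so $1/|B_x|\le C|Q_x|$.

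For $x,y\in Y$ and $p\in Q_x$, we have $\langle p,y-x\rangle\le1+|y-x|^2/t$. For the generating vectors this follows from (4) and $\pi_o(y)\ge0$, and for the ball it follows from $a\le1+a^2$. The translates $D_x=Q_x+2x/t$ therefore satisfy
$$\langle p-p',x-y\rangle\ge-2\qquad(p\in D_x,\ p'\in D_y).\tag{6}$$
They all lie in a ball of radius $C/t$.

Writing a pair of points of $D_x$ as $p\pm w$ gives
$$\int_Y|D_x|^2dx=2^d\int\big|\{(x,w):x\in Y,\ p\pm w\in D_x\}\big|\,dp.$$
Fix $p$, and let $Y_p$ and $W_p$ be the two projections of the set in braces. If $x'\in Y_p$, then $p\in D_{x'}$ by convexity. For each pair $(x,w)$ in the set, (6) thus gives $|\langle w,x-x'\rangle|\le2$. Consequently $|\langle w,x'-x''\rangle|\le4$ for all $w\in W_p$ and $x',x''\in Y_p$.

The upper bound on the volume product, applied to the convex hull of $Y_p-Y_p$, gives $|Y_p||W_p|\le C$. Hence $\int_Y|Q_x|^2dx\le Ct^{-d}$. The Cauchy–Schwarz inequality and $|Y|\le Ct$ give (5). $\square$

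The proofs of lemmas 3 and 4 apply, with uniform constants, to any radius in $[r/2,r]$ and any closed set of centres whose balls cover the complement of $[-1,2]^d$.

**Definition 4.** A *frame* is a pair $(x,E)$, where $E$ is an invertible matrix with columns $e_i$ and least singular value $\sigma(E)$. It is *certified* if $x$ and all the points $x\pm e_i$ belong to $A$, and $\max_i|e_i|^2\le r\sigma(E)/\sqrt d$. Its *$\theta$-box* is $x+E[-\theta,\theta]^d$.

**Lemma 5.** *A certified frame satisfies $\pi(x)\ge r\sigma(E)/\sqrt d$ and $\|e_i\|_x\le2$. In particular, $\|e\|_x\le2d\,|E^{-1}e|_\infty$ for all $e$.*

**Proof.** Fix $o\in O_A$ and let $\mu=\max_i|\langle x-o,e_i\rangle|$. Since $|x-o|\ge r$, we have $\mu\ge r\sigma(E)/\sqrt d\ge\max_i|e_i|^2$. From $\pi_o(x\pm e_i)\ge0$ we get $2\mu\le\pi_o(x)+\mu$. Thus $\mu\le\pi_o(x)$, which gives both claims. $\square$

Put $\gamma=r/(8\Gamma d)$ and $C_0=d!\,(4/\gamma)^d$. A certified frame is *fitted* if $|E^{-1}e|_\infty\le C_0\|e\|_x$ for all $e$. By (3), a fitted frame has
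$$\sigma(E)\ge\pi(x)/(C_0\Gamma\sqrt d).\tag{7}$$

The next lemma replaces the dichotomies of [1]. Because $C_0$ does not depend on $C'$, the quality of the frames does not deteriorate when the lemma is applied repeatedly.

**Lemma 6.** *Suppose that $\pi(y)>0$ and that a matrix $E'$ is known for which $|E'^{-1}\cdot|_\infty$ is within a factor $C'$ of $\|\cdot\|_y$. Then a fitted frame at $y$ can be found with $O_{C'}(1)$ oracle calls.*

**Proof.** Let $l=\lceil2dC'/\gamma\rceil$. Test all frames at $y$ whose columns lie in $E'(l^{-1}\mathbb Z^d\cap[-l,l]^d)$. Keep a certified one, $E^*$, with the largest absolute determinant.

To analyse it, let $U$ have the largest absolute determinant among matrices with columns in $B_y$. By Cramer's rule, $\|Ua\|_y\ge|a|_\infty$ for all $a$. Some candidate $E$ has each column within $\gamma/(2d)$ of the corresponding column of $\gamma U$, in the norm at $y$. Then
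$$\|e_i\|_y\le2\gamma,\qquad\|Ea\|_y\ge\gamma|a|_\infty/2.$$
By lemma 3, $y\pm e_i\in A$. By (3), $|e_i|^2\le4\gamma^2\pi(y)$ and $\sigma(E)\ge\gamma\pi(y)/(2\Gamma\sqrt d)$. So this candidate is certified.

The entries of $E^{-1}U$ are at most $2/\gamma$ in absolute value, whence $|\det U|\le d!\,(2/\gamma)^d|\det E^*|$. The columns of $E^*$ lie in $2B_y$, by lemma 5. For $e\in B_y$, Cramer's rule now gives
$$|E^{*-1}e|_\infty\le2^{d-1}|\det U|/|\det E^*|\le C_0.\qquad\square$$

### 5.3. Algorithm, accuracy and classification.

Put $\theta_0=1/(8d)$, $\sigma_0=r\delta/(C_0\Gamma\sqrt d)$ and $k=\lceil128dC_0/\theta_0\rceil$.

> **Algorithm 2.**
>
> 1. Take a fixed finite grid that comes within $\rho/2$ of every point of $[0,1]^d$. At each grid point $y$, test the frame $(y,\min\{\rho/2,r/\sqrt d\}\,\mathrm{Id})$. If it is certified, compute a fitted frame at $y$ and put it in a list.
> 2. Take each frame $(x,E)$ of the list in turn, including those added later. If $\sigma(E)\ge\sigma_0$, visit the points $y=x+Ea$ with $a\in k^{-1}\mathbb Z^d$ and $|a|_\infty\le\theta_0$. Whenever $y$ lies in no $\theta_0/4$-box of the current list, compute a fitted frame at $y$ and append it.
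> 3. Return the union $P$ of the $\theta$-boxes, for a generic $\theta\in[\theta_0,2\theta_0]$.

By (3) and lemmas 3 and 5, lemma 6 applies with a bounded $C'$. One takes $E'=\mathrm{Id}$ in step 1 and $E'=E$ in step 2.

**Proof of theorem 5.**

*Number of calls.* Step 1 creates $O(1)$ frames. A centre $y$ added in step 2 has $\pi(y)\ge c\delta$, by lemmas 3 and 5. It also satisfies $\|y-x'\|_{x'}>\theta_0/(4C_0)$ for every earlier centre $x'$. The centres added in step 2 are thus $\theta_0/(68C_0)$-packed. By lemma 4, the list has $O(\delta^{-(d-1)/2})$ frames, and each costs $O(1)$ calls.

*Item 1.* Each $\theta$-box lies in $x+\frac12B_x$, hence in the interior of $A$. Let $P_0\subset P$ be the union of the $\theta_0$-boxes. It is closed, and by step 1 it meets every component of $A_\delta$. It remains to show that $P_0\cap A_\delta$ is open.

Let $p\in A_\delta$ lie in the $\theta_0$-box of $(x,E)$. Then $\pi(x)\ge\frac47\pi(p)\ge r\delta$, so $\sigma(E)\ge\sigma_0$ by (7). Step 2 therefore visited a point $y$ with $|E^{-1}(p-y)|_\infty\le1/k$. This point lies in the $\theta_0/4$-box of some listed frame $(x',E')$. Applying lemma 3 twice,
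$$|E'^{-1}(p-y)|_\infty\le16C_0\|p-y\|_x\le32dC_0/k\le\theta_0/4.$$
Hence $p$ is interior to the $\theta_0$-box of $(x',E')$.

*Item 2.* The set $P$ is a sublevel set of the proper piecewise linear function $p\mapsto\min_{(x,E)}|E^{-1}(p-x)|_\infty$. For all but finitely many $\theta$, its boundary is a closed piecewise linear manifold. Each box meets $O(1)$ others, so the part of its boundary lying on $\partial P$ is a union of $O(1)$ simplices.

*Item 3.* We adapt the hierarchy of [6]. Let $\hat A\subset A$ be the smallest $r$-convex set containing the queried points found in $A$. This set is known without further calls, and all listed frames are certified for it. Its norms dominate those of $A$. By lemmas 3 and 5, the two families of norms are therefore equivalent on $P$, and $\hat\pi\ge c\delta$ on $P$.

Put $t_j=2^{-j-1}r^2$, for $j$ from $0$ to the first index with $t_j\le\delta$. Define the norms of level $j$ by replacing $\hat\pi_o$ with $\hat\pi_o+t_j$, which amounts to using the radius $\sqrt{r^2-t_j}$. On $P$, consecutive levels differ by a factor at most $2$, and the last level is equivalent to the norms of $A$.

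At each level, choose a maximal $1/(34d)$-packed subset of $P$. Around each of its points $x$, store a parallelotope lying between $x+\frac1{2d}B_x$ and $x+\frac12B_x$, where $B_x$ is the unit ball of that level. A basis of largest determinant provides one. These cells cover $P$, and by lemma 4 there are $O(t_j^{-(d-1)/2})$ of them. Summing over $j$ gives the storage bound.

By comparison of volumes, a cell shares points of $P$ with $O(1)$ cells of the next level, and a cell of the last level meets $O(1)$ boxes. Store these links. To classify a point, start among the $O(1)$ cells of level $0$, descend through cells containing the point, and finally test the linked boxes. If no linked cell contains it at some level, the point is outside $P$.

*Item 4.* Let $x\in A$, and let $y$ have depth at least $\rho$, with $|x-y|^2\le\rho r$. For $x_\lambda=(1-\lambda)x+\lambda y$ and $0\le\lambda\le1$,
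$$\pi_o(x_\lambda)=(1-\lambda)\pi_o(x)+\lambda\pi_o(y)-\lambda(1-\lambda)|x-y|^2\ge(1-\lambda)\pi(x)+\lambda\rho r.$$
Since $\rho r>\delta(2r+\delta)$, the segment stays in $\{h>\delta\}$ if it starts there. Thus $A_\delta=\{h>\delta\}$, and every point of $\partial P$ is within $\delta$ of $\partial A$.

If the segment starts on $\partial A$, it starts outside $P$ and enters $\{h>\delta\}$ within distance $O(\delta)$. It crosses $\partial P$ on the way. $\square$

## 6. Discussion - conclusion

The extension to corners requested in [1] exists, at the same order of cost as the smooth case. It does not yield a second order method for all viability problems. A single input combined with a smooth constraint can make the kernel almost as hard to approximate as an arbitrary Lipschitz graph, and pieces of higher fixed degree help little.

A halving of the exponent can nevertheless be obtained, asymptotically in $d$, by rounding to the grid less often. Under SETH, no further gain by a constant factor in the exponent is possible.

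These conclusions have limits:

- Theorem 1 is a statement about exponents for systems with few inputs. With one input and $q=2$, it gives $1.5d+10.5$, which is below $2d$ only for $d>21$. The optimal exponent is not determined when the number of inputs is comparable to $d$.
- The bound on time is conditional, and all the lower bounds concern the worst case. They do not exclude second order accuracy for typical problems.
- For regular smooth problems with $d\ge4$, the exponent of the number of simplices is only located between $d-2$ and $d-1$. Dimensions $2$ and $3$ are not covered.
- Theorem 5 does not bound the time spent building the classification structure, and it makes no claim about the topological type of $\partial P$.
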